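# How Many Layers Must Be Coded Together on the Layered Packet Erasure Broadcast Channel with Feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Layered Packet Erasure Broadcast Channel (LPE-BC) with Channel Output Feedback (COF), coding across layers can beat coding on each layer separately. This paper asks how many layers a code has to mix. A code has *width* $r$ if it splits into independent codes, each confined to at most $r$ layers chosen in advance. Packets may be arbitrarily long, and codes may be nonlinear.

For two users and any number of layers, width three achieves the capacity region and width two may not. Width one achieves $5/6$ of the region, and this fraction is tight.

For $K$ users, there are channels on which COF attains the sum capacity of noncausal state knowledge, but only with width at least $2^K-K$. The worst-case loss factor of width $r\le K$ lies between $\ln(K/r)-O(\ln\ln K)$ and $\ln K+O(\ln\ln K)$, and it is unbounded whenever $r=o(K)$. The $K$-user lower bounds use correlated users and a number of layers that grows quickly with $K$.

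## I. Introduction

The LPE-BC was introduced by Tse and Yates [2] as a model of the fading Gaussian downlink. In each slot the transmitter sends an ordered list of packets, called layers, and each user receives a prefix of random length.

With one layer, feedback lets the transmitter combine packets that were overheard by unintended users. The capacity region is known for two users [3], and for three users or symmetric channels [4], [5].

With several layers, Li, Tuninetti and Devroye [1] gave a $K$-user outer bound and several two-user schemes. Their first scheme runs a separate code on each layer. Their other schemes pool the overheard packets of all layers, and can do strictly better. For parallel erasure subchannels, Wang and Han [6] found the two-user capacity region, and Geng et al. [7] gave two subchannels on which separate coding is suboptimal. Parallel multi-antenna channels with imperfect state information can also be inseparable [8], [9].

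These works compare two extremes: mixing no layers and mixing all of them. We study the range in between. A small width would let a base station run small independent coding sessions, however many layers the channel has. We know of no earlier study of the width that is needed.

*Contributions.* Let $\Gamma(K,r)$ be the largest factor lost by codes of width $r$, over all $K$-user LPE-BCs with long packets.

- For two users, $\Gamma(2,1)=6/5$, $\Gamma(2,2)>1$ and $\Gamma(2,3)=1$ (Theorem 1).
- For $K$ users, $\Gamma(K,r)>1$ for every $r<2^K-K$ (Theorem 2).
- For $r=K^{o(1)}$, $\Gamma(K,r)=(1+o(1))\ln K$. In the worst case, such codes are asymptotically no better than per-layer codes. The loss remains $\Theta(\ln K)$ up to $r=K^{1-\epsilon}$, for any fixed $\epsilon>0$ (Theorem 3).
- Guaranteeing any fixed fraction of capacity requires width $\Omega(K)$ (Theorem 4).

None of the proofs requires the general $K$-user capacity region.

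*Paper Organization.* Section II defines the channel and the width of a code. Section III gives the outer and inner bounds and proves the four theorems. Section IV evaluates the two examples that complete Theorem 1. Section V concludes.

## II. System Model and Preliminaries

There are $K$ users and $Q$ layers. In slot $t$ the transmitter sends packets $X_{1,t},\dots,X_{Q,t}$ from a finite alphabet $\mathcal X$, and user $k$ receives the first $N_{k,t}$ of them. The states $\mathbf N_t=(N_{1,t},\dots,N_{K,t})$ are i.i.d. over time, with arbitrary dependence across users. The transmitter knows $\mathbf N^{t-1}$ in slot $t$, and the receivers know $\mathbf N^n$ when they decode.

User $k$ wants an independent uniform message $W_k$ of $nR_k$ packets. Entropies are measured in packets. As in [4], [5], packets may be long: a rate vector is achievable if it is achievable for some finite $\mathcal X$. Our converse bounds hold for every alphabet.

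The *reception set* of layer $q$ is $A_q=\{k:N_k\ge q\}$. For $T\subseteq[K]$ and $\lambda\in\mathbb R_+^K$, put
$$p_q(T)=\Pr[A_q\cap T\neq\emptyset],\qquad F_q(\lambda)=\max_{y>0}\;y\,p_q(\{k:\lambda_k\ge y\}).\tag{1}$$
With full lookahead, that is, noncausal knowledge of the states, the sum capacity is $\mathbb E[\max_kN_k]=\sum_qp_q([K])$ [1, Thm. 2]. We write $L=\ln K$ and $H_n=\sum_{i\le n}1/i$.

**Width.** A code has width $r$ if it consists of any number of *components* with the following properties.

1. Each message is split into independent parts, one per component.
2. Each component has a fixed set of at most $r$ layers.
3. In each slot, each layer is lent to at most one component whose set contains it. This choice may depend on $\mathbf N^{t-1}$.
4. The packet sent on that layer is an arbitrary function of $\mathbf N^{t-1}$ and of that component's message parts.

Thus the layer sets may overlap, and components may share a layer adaptively in any proportion.

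Let $\mathcal C^{(r)}$ be the closed convex hull of the rates achievable with width $r$. The capacity region is $\mathcal C=\mathcal C^{(Q)}$. We define $\Gamma(K,r)$ as the least $\gamma$ such that $\mathcal C\subseteq\gamma\,\mathcal C^{(r)}$ for every $K$-user LPE-BC, with any number of layers.

**Conventions for schemes.** Our schemes have a fixed number of rounds. The packets of a round, and the layers that carry them, are determined by the feedback from earlier rounds.

We divide time into blocks of $n$ slots, start a new instance of the scheme in each block, and advance each instance by one round per block. Over many blocks, it then suffices that the total load of all rounds fits on each layer. The reception sets of any one layer are i.i.d., so the law of large numbers applies whatever the dependence between layers. All packet counts below hold up to $o(n)$, with probability tending to one.

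The terminals may share randomness, since a good realization can be fixed afterwards. In particular, users may discard packets to imitate a weaker channel.

The sets $A_1\supseteq\dots\supseteq A_Q$ are nested. The next lemma fits arbitrary reception laws into this structure.

**Lemma 1 (nesting).** *Let $\mu_1,\dots,\mu_J$ be laws on the nonempty subsets of $[K]$, let $m_1,\dots,m_J>0$, and let $0<\delta<1$. There is an LPE-BC whose layers fall into $J$ kinds such that:*

- *the values $p_q([K])$ of the layers of kind $j$ sum to $m_j$;*
- *for a layer of kind $j$, given $A_q\ne\emptyset$, the set $A_q$ is drawn from $\mu_j$ with probability at least $1-\delta$ and equals $[K]$ otherwise.*

*Proof.* Choose positive integers $n_j$ so that $\pi_j=m_j/n_j$ satisfies $\pi_1\le1$ and $\pi_{j+1}\le\delta\pi_j$. Take $n_1$ layers of kind 1, then $n_2$ of kind 2, and so on. In each slot draw $D\in\{0,\dots,J\}$ with $\Pr[D\ge j]=\pi_j$. Kinds $j<D$ reach everyone, all layers of kind $D$ reach one set drawn from $\mu_D$, and kinds $j>D$ reach nobody. ∎

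We call $m_j$ the *mass* of kind $j$. If each packet is repeated until somebody receives it, kind $j$ carries $m_j$ packets per slot with reception law $\mu_j$, after discarding. For converses, let $F^{\mu}$ denote (1) for a reception set of law $\mu$. A layer of kind $j$ then satisfies
$$F_q(\lambda)\le p_q([K])\big(F^{\mu_j}(\lambda)+\delta\max_k\lambda_k\big).\tag{2}$$

## III. Width of Codes for the LPE-BC with COF

### Outer Bound

We need the outer bound of [1, Thm. 3] for a single component. Let $I_k$ be the mutual information, given $\mathbf N^n$, between user $k$'s message part in that component and the packets of the component that user $k$ receives. Let $\tau_q$ be the expected number of slots in which the component holds layer $q$.

**Lemma 2 (one component).** *For every $\lambda\in\mathbb R_+^K$,*
$$\sum_k\lambda_kI_k\le\sum_q\tau_qF_q(\lambda).$$

*Proof.* In this proof $W_k$ denotes the message part, and $X_{q,t}$ is set to a constant when the component does not hold layer $q$. Order the users so that $\lambda_1\ge\dots\ge\lambda_K$. Let $Z_k$ be the joint output of users $1,\dots,k$, with $Z_0$ empty. Define
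$$\eta_k^{q,t}=H(X_{q,t}\mid X_{<q,t},Z_k^{t-1},W_{\le k},\mathbf N^{t-1}).$$
This is nonincreasing in $k$, and $\sum_t\eta_0^{q,t}\le\tau_q$.

The states from slot $t$ onward are independent of the messages and of $\mathbf N^{t-1}$. Also, $Z_{k,t}$ is a prefix that contains layer $q$ with probability $p_q([k])$. The chain rule therefore gives
$$H(Z_k^n\mid W_{\le j},\mathbf N^n)=\sum_{q,t}p_q([k])\,H(X_{q,t}\mid X_{<q,t},Z_k^{t-1},W_{\le j},\mathbf N^{t-1}).$$
The entropy on the right equals $\eta_k^{q,t}$ for $j=k$, and is at most $\eta_{k-1}^{q,t}$ for $j=k-1$. Hence
$$I_k\le I(W_k;Z_k^n\mid W_{<k},\mathbf N^n)\le\sum_{q,t}p_q([k])\,(\eta_{k-1}^{q,t}-\eta_k^{q,t}).$$
Multiply by $\lambda_k$, use $\lambda_kp_q([k])\le F_q(\lambda)$, and sum over $k$. ∎

Given $\mathbf N^n$, the components are independent. By Fano's inequality, their values of $I_k$ sum to at least $nR_k-o(n)$. Their values of $\tau_q$ sum to at most $n$. This recovers the bound of [1],
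$$\lambda\cdot R\le\sum_qF_q(\lambda)\qquad(R\in\mathcal C).\tag{3}$$
The weights may also be chosen separately for each component, which gives the following.

**Corollary 1 (width $r$).** *Let $v_1,\dots,v_Q\ge0$. Suppose that for each set $\mathcal L$ of at most $r$ layers there is a random $\lambda\in\mathbb R_+^K$ with $\mathbb E\lambda_k\ge1$ for all $k$ and $\mathbb EF_q(\lambda)\le v_q$ for all $q\in\mathcal L$. Then every $R\in\mathcal C^{(r)}$ has $\sum_kR_k\le\sum_qv_q$.*

### Inner Bound

The next lemma is the packet evolution scheme of Wang [4] and Gatzianas et al. [5]. We arrange it in rounds so that different rounds can use different layers.

**Lemma 3 (packet evolution).** *Let $A$ be a random subset of $[K]$, let $p(T)=\Pr[A\cap T\ne\emptyset]$, and let $U_i$ be the union of $i$ independent copies of $A$.*

*(a) Messages of $nR_k$ packets can be sent in rounds $i=0,1,\dots$ of packets labelled by sets $S\subseteq[K]$. If the earlier rounds had reception sets distributed as $A$, then round $i$ has*
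$$n\max_{k\in S}R_k\Pr[U_i=S\setminus\{k\}]\tag{4}$$
*packets with label $S$. All users can decode once every packet of some round reaches all members of its label.*

*(b) Suppose that $A$ is exchangeable, or that $|A|\le1$ always. Suppose also that $e_k=p(\{k\})$ satisfies $0<e_1\le\dots\le e_K$. With one packet of this reception law per slot, one can approach the rates*
$$R_k=e_k\Big/\sum_{j}\frac{e_j}{p([j])}.$$

*Proof.* (a) Work over a field with more than $K$ elements. Let $E_k$ be the span of the packets received by user $k$. Let $V_k$ be the span of $E_k$ and that user's message packets. Each user owns a list of packets, called *tokens*, and each token has a label that contains its owner. We maintain two invariants:

- the tokens of user $k$ span $V_k$ modulo $E_k$;
- a token with label $S$ lies in $V_j$ for all $j\in S$.

Initially the tokens of user $k$ are its message packets, with label $\{k\}$.

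Each token is used once per round. To form a packet with label $S$, take one unused token $z_k$ with that label from every $k\in S$ that still has one, and put $x=\sum_k\gamma_kz_k$. Then $x\in V_j$ for all $j\in S$.

For a participating user $k$, expand the other chosen tokens modulo $E_k$ in terms of the tokens of $k$. The coefficient of $z_k$ in $x$ is then a nonzero linear form in $\gamma$. By the field size, some $\gamma$ makes all these forms nonzero. Replacing each $z_k$ by $x$ now preserves both invariants.

After the round, suppose $x$ reached the set $B$. Delete the copies of $x$ owned by members of $B$, and give the other copies the label $S\cup B$. The invariants still hold.

A token of user $k$ survives $i$ rounds with label $S$ exactly when its reception sets have union $S\setminus\{k\}$. This gives (4). A user with no tokens has $V_k=E_k$ and can decode.

(b) The maximum in (4) is attained at $k=\min S$. This is immediate for exchangeable $A$. If $|A|\le1$, take $k<l$ in $S$ and a sequence of outcomes with union $S\setminus\{l\}$. Replacing every occurrence of $k$ by $l$ gives a sequence with union $S\setminus\{k\}$. This map is injective and multiplies the probability by at least $e_l/e_k$, which proves the claim.

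The total load of all rounds is therefore
$$n\sum_kR_k\sum_{i\ge0}\Pr[U_i\cap[k]=\emptyset]=n\sum_k\frac{R_k}{p([k])}=n.$$
Stop after $i$ rounds and send each user random linear combinations of its remaining tokens. This takes $n\sum_kR_k(1-e_k)^i/e_k$ packets, a fraction that vanishes as $i$ grows. ∎

### Two Users

**Theorem 1 (two users: three layers).** *Every two-user LPE-BC satisfies $\mathcal C^{(3)}=\mathcal C$ and $\frac56\mathcal C\subseteq\mathcal C^{(1)}$. Neither the width $3$ nor the constant $5/6$ can be improved.*

*Proof.* For layer $q$ write $a=p_q(\{1\})$, $b=p_q(\{2\})$ and $c=p_q(\{1,2\})$. We first describe $\mathcal C$ by a linear program with only two constraints that link the layers. Tightness of the two-user outer bound is due to [6], and the premixing operation below appears in [6], [10]. We rederive the result in the form we need.

Each layer divides its time among six modes. The table gives, per slot, the message packets handled and the change in the number of packets *pending* for each user.

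| Mode | Handled | Pending |
|---|---|---|
| Plain 1 | $(a,0)$ | $(0,0)$ |
| Plain 2 | $(0,b)$ | $(0,0)$ |
| Overhear 1 | $(c,0)$ | $(c-a,0)$ |
| Overhear 2 | $(0,c)$ | $(0,c-b)$ |
| Premix | $(c,c)$ | $(c,c)$ |
| Clear | $(0,0)$ | $(-a,-b)$ |

- *Plain $k$* repeats a packet for user $k$ until that user receives it.
- *Overhear $k$* repeats it until either user receives it. If only the other user does, the packet becomes pending for $k$.
- *Premix* repeats $w_1+w_2$, where $w_k$ is a new packet for user $k$, until either user receives it. If user 1 does, $w_2$ becomes pending for both users. Otherwise $w_1$ does.
- *Clear* runs in a second round and sends random linear combinations of all pending packets.

Each user already knows the packets that are pending only for the other. Hence time fractions $x_{q,\mathrm{mode}}\ge0$, summing to at most one on each layer, give achievable rates whenever both pending totals are at most zero.

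Fix weights $\omega\ge0$. By duality, the largest value of $\omega\cdot R$ in this program is $\min_{\nu\ge0}\sum_q\phi_q(\nu)$. Here $\phi_q(\nu)$ is the maximum over modes of $\omega\cdot\text{handled}-\nu\cdot\text{pending}$.

We may assume $\nu\le\omega$. Indeed, suppose $\nu_1>\omega_1$ and lower it to $\omega_1$. Overhear 1 then has the value of Plain 1, Premix has at most the value of Overhear 2, and no other value increases. The same argument applies to $\nu_2$.

The maximum over the last four modes is
$$\psi_q(\nu)=\max\{\nu_1a,(\omega_2-\nu_2)c\}+\max\{(\omega_1-\nu_1)c,\nu_2b\},$$
and (1) gives
$$\psi_q(\nu)\ge F_q(\nu_1,\omega_2-\nu_2)+F_q(\omega_1-\nu_1,\nu_2).\tag{5}$$
By (3), $\sum_q\phi_q(\nu)\ge\omega\cdot R$ for every $R\in\mathcal C$. So the program describes $\mathcal C$.

*Width three.* The vectors $x\ge0$ that satisfy the two pending constraints form a pointed polyhedral cone. Since there are only two constraints besides nonnegativity, an extreme ray has at most three nonzero coordinates. Write a feasible $x$ as a sum of vectors on extreme rays. Each summand clears its own pending packets, so it can run as a component on at most three layers.

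*Width one.* Let $\omega_1,\omega_2>0$, and let $h_q$ be the largest value of $\omega\cdot R$ on layer $q$ alone. By continuity there is $\theta\in(0,\min_k\omega_k)$ with
$$\theta^2=4(\omega_1-\theta)(\omega_2-\theta).$$
We claim that $h_q\ge\theta c$. Assume $c>0$, and choose $0\le a'\le a$ and $0\le b'\le b$ with $a'+b'=c$. Use Overhear 1, Overhear 2 and Clear in the proportions $a'^2:b'^2:a'b'$. Both pending totals are at most zero, so
$$h_q\ge c\,\frac{\omega_1a'^2+\omega_2b'^2}{a'^2+a'b'+b'^2}\ge\theta c.$$
The last step is the AM–GM inequality $(\omega_1-\theta)a'^2+(\omega_2-\theta)b'^2\ge\theta a'b'$.

The Plain modes give $h_q\ge\max\{\omega_1a,\omega_2b\}$. Hence $F_q(\omega_1,\theta)\le h_q$ and $F_q(\theta,\omega_2)\le h_q$.

Put $\alpha_k=\theta/(\omega_k-\theta)$ and $\sigma=2+\alpha_1+\alpha_2$. Since $\alpha_1\alpha_2=4$, we have $\sigma\ge6$. Moreover,
$$\frac{1+\alpha_2}{\sigma}(\omega_1,\theta)+\frac{1+\alpha_1}{\sigma}(\theta,\omega_2)=\Big(1-\frac1\sigma\Big)\omega.$$
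By (3), $\frac56\,\omega\cdot R\le\sum_qh_q$ for all $R\in\mathcal C$. This holds for every positive $\omega$, so $\frac56\mathcal C\subseteq\mathcal C^{(1)}$.

The two examples in Section IV show that both statements are best possible. ∎

### Exact Capacity with $K$ Users

**Theorem 2 (exponential width).** *For every $K\ge2$ there is an LPE-BC with correlated users on which the sum capacity with COF equals the full-lookahead sum capacity, while the largest sum rate in $\mathcal C^{(r)}$ is strictly smaller for every $r<2^K-K$.*

*Proof.* Apply Lemma 1 with $\delta=1/2$ to the following $2^K-K$ kinds.

- Kind $0$ reaches all users and has mass $m_0=(K-1)!$.
- For each $G\subseteq[K]$ with $|G|\ge2$, kind $G$ reaches $G\setminus\{i\}$, where $i$ is uniform in $G$. Its mass is $m_G=(K-|G|)!\,(|G|-2)!$.

The full-lookahead sum capacity is the total mass,
$$(K-1)!+\sum_{j=2}^K\frac{K!}{j(j-1)}=K!.$$

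*Achievability.* As in Maddah-Ali and Tse [11], packets are handed to larger and larger audiences. All counts are per slot. Before stage $j=2,\dots,K$, each set of $j-1$ users is owed $(K-j+1)!\,(j-2)!$ packets, which all its members must learn. For $j=2$ these are the messages, of rate $(K-1)!$ each.

Each set divides its packets equally among its $K-j+1$ supersets of size $j$. A set $G$ of size $j$ thus obtains $m_G$ tuples $(x_i)_{i\in G}$, where $x_i$ is owed to $G\setminus\{i\}$.

For each tuple, send $\sum_{i\in G}x_i$ on kind $G$. It reaches all of $G\setminus\{i\}$ for some $i$. Declare the other $j-1$ packets of the tuple to be owed to all of $G$. Once they arrive, the members of $G\setminus\{i\}$ also recover $x_i$.

Now $G$ is owed $(j-1)m_G=(K-j)!\,(j-1)!$ packets, as the next stage requires. After stage $K$, the remaining $(K-1)!$ packets are sent on kind $0$. The sum rate is $K!$.

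*Converse.* Define
$$u_G(T)=\mathbf 1\{T\cap G\ne\emptyset\},\qquad f_0=u_{[K]},\qquad f_G(T)=\mathbf 1\{|T\cap G|\ge2\}.$$
Let $\epsilon=1/(2K)$, and let $q$ be a layer of kind $j$. If $f_j(T)=1$, then $p_q(T)=p_q([K])$. If $f_j(T)=0$, then $p_q(T)\le(1-\epsilon)p_q([K])$. So the weights $\lambda_k=1+\epsilon\mathbf 1\{k\in T\}$ give
$$F_q(\lambda)=p_q([K])(1+\epsilon f_j(T)).$$

For a component, let $z_j$ be the sum of $\tau_qp_q([K])$ over the layers of kind $j$, and write $I(T)=\sum_{k\in T}I_k$. Lemma 2 gives
$$I([K])+\epsilon I(T)\le\sum_jz_j(1+\epsilon f_j(T))\qquad\text{for all }T\subseteq[K].\tag{6}$$
Averaging over a uniformly random $T$ yields
$$I([K])\le\sum_jz_jv_j,\qquad v_j=\frac{1+\epsilon\,\mathbb Ef_j(T)}{1+\epsilon/2}.\tag{7}$$

Suppose (7) holds with equality. Then so does every inequality in (6). Subtracting the one for $T=\emptyset$ gives
$$\sum_jz_jf_j=\sum_kI_ku_{\{k\}}.\tag{8}$$
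Checking the cases $|T\cap G|=0$, $|T\cap G|=1$ and $|T\cap G|\ge2$ shows that
$$f_G=\sum_{i\in G}u_{G\setminus\{i\}}-(|G|-1)u_G.$$
The functions $u_G$ with $G\ne\emptyset$ are linearly independent, because the $1-u_G$ are distinct nonconstant monomials in the variables $\mathbf 1\{k\notin T\}$. Comparing coefficients in (8), we obtain
$$(|G|-1)z_G=\sum_{i\notin G}z_{G\cup\{i\}}+z_0\mathbf 1\{G=[K]\}\qquad(|G|\ge2).\tag{9}$$
By downward induction on $|G|$, either all $z_j$ are zero or all are positive.

A component with fewer than $2^K-K$ layers has some $z_j=0$. Consider the nonnegative pairs $(I,z)$ that satisfy (6), have some $z_j=0$, and have $\sum_jz_jv_j=1$. They form a compact set on which (7) is strict. By homogeneity there is $\eta>0$, depending only on $K$, such that every such component satisfies
$$I([K])\le(1-\eta)\sum_jz_jv_j.$$
Summing over components bounds the sum rate by $(1-\eta)\sum_jm_jv_j$.

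Finally, the masses satisfy (9), and the coefficient of each $u_{\{k\}}$ in $\sum_jm_jf_j$ is $(K-1)!$. Thus $\sum_jm_jf_j(T)=(K-1)!\,|T|$, which gives $\sum_jm_jv_j=K!$. ∎

The gap $\eta$ may be very small. The next two theorems show that large width is needed even to approximate capacity.

### Approximate Capacity with $K$ Users

**Theorem 3 (loss of width $r$).** *As $K\to\infty$, uniformly in $1\le r\le K$,*
$$\ln(K/r)-O(\ln\ln K)\le\Gamma(K,r)\le\ln K+\ln\ln K+O(1).$$

*Proof of the upper bound.* Fix weights $\omega$, a layer $q$ and $y>0$. Let $T=\{k:\omega_k\ge y\}$, and assume $p_q(T)>0$. Let only the lowest-indexed member of $A_q\cap T$ keep each packet. User $k$ then keeps it with some probability $e_k$, where $\sum_ke_k=p_q(T)$.

Drop the users with $e_k<p_q(T)/(KL)$. This loses at most a fraction $1/L$ of the sum. With the remaining $e_k$ in increasing order, comparison with an integral gives
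$$\sum_k\frac{e_k}{e_1+\dots+e_k}\le1+\ln(KL).$$
By Lemma 3(b), with the best choice of $y$, layer $q$ alone achieves
$$\omega\cdot R\ge\frac{1-1/L}{1+\ln(KL)}\,F_q(\omega).$$
Sum over $q$ and compare with (3). This proves the bound for width one, and hence for every width.

*Proof of the lower bound.* We construct kinds that together imitate a uniformly random reception set, although any $r$ of them involve nearly disjoint sets of users. Put
$$s=\lceil L^2\rceil,\qquad d=\lfloor K/(rL^7)\rfloor,\qquad J=K^{s+1}.$$
If $d<L^7$, then $\ln(K/r)=O(\ln L)$ and there is nothing to prove. Assume $d\ge L^7$.

*The channel.* For each of $J$ kinds, independently choose a uniformly random list of $ds$ distinct users and cut it into $d$ *groups* of size $s$. With probability tending to one:

1. every $s$-set of users is a group of at least $(1-1/L)Jd/\binom Ks$ kinds;
2. for every $i\le r$, any $i$ lists together contain at least $i(ds-d/L)$ users.

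For property 1, each count is binomial with mean at least $K$. By the Chernoff bound, the total failure probability is at most $K^se^{-K/(2L^2)}$.

For property 2, reveal the entries of $i$ given lists one at a time. Each entry repeats an earlier one with conditional probability at most $rds/(K-ds)=O(L^{-5})$. For large $K$, the probability of more than $id/L$ repeats is at most
$$\big(e\,sL\cdot O(L^{-5})\big)^{id/L}\le e^{-iL^6}.$$
There are at most $J^i=e^{O(iL^3)}$ choices of lists, so a union bound applies.

Fix lists with both properties. Let $\mu_j$ be uniform on the groups of kind $j$, give each kind mass $1/J$, and apply Lemma 1 with $\delta=K^{-2}$.

*Unrestricted codes.* Send each packet on a uniformly random kind. By property 1 and discarding, we may take its reception set to be a uniform $s$-set with probability $1-1/L$, and empty otherwise. This law is exchangeable, and
$$p([k])\ge(1-1/L)(1-e^{-ks/K}).$$
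Since $1/(1-e^{-x})\le1+1/x$, Lemma 3(b) gives a sum rate of at least
$$\frac{1-1/L}{1+H_K/s}=1-O(1/L).$$

*Codes of width $r$.* Fix at most $r$ kinds. By property 2 and Hall's theorem, each of them can be assigned $\lfloor ds-d/L\rfloor$ users of its list, with no user assigned twice.

Partition the users into *cells*. Users assigned to the same kind and lying in the same group of that kind form one cell. Every unassigned user forms its own cell. Each cell has at most $s$ users.

Consider one of the fixed kinds, say $j$, and let $\rho_C$ be the number of its groups that meet cell $C$. At most $d/L+1$ users of its list are not assigned to it. Therefore
$$\rho_C\le s,\qquad\sum_C\rho_C\le d(1+2/L).$$

Give the cells independent uniform variables $\xi_C\in[0,1]$. With $\theta=L^4/d$, set $\lambda_k=1/\max\{\xi_C,\theta\}$ for $k\in C$. Then $\mathbb E\lambda_k=1+\ln(1/\theta)$ and $1\le\lambda_k\le K$. A union bound over cells gives
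$$F^{\mu_j}(\lambda)\le\sup_{\theta\le u\le1}M(u),\qquad M(u)=\frac1{du}\sum_C\rho_C\mathbf 1\{\xi_C\le u\}.$$

The process $M(u)$ is a martingale as $u$ decreases. It starts from the constant $M(1)\le1+2/L$, and
$$\operatorname{Var}M(\theta)\le\frac{\sum_C\rho_C^2}{d^2\theta}\le\frac{2s}{d\theta}=O(L^{-2}).$$
Doob's $L^2$ inequality gives $\mathbb EF^{\mu_j}(\lambda)\le1+O(1/L)$.

Normalize $\lambda$ to have mean one. By (2) and Corollary 1, the sum rate at width $r$ is at most
$$\frac{1+O(1/L)}{1+\ln(1/\theta)}.$$
Since $\ln(1/\theta)=\ln(K/r)-O(\ln L)$, the ratio of the two sum rates proves the claim. ∎

The lower bound of Theorem 3 says nothing when $r$ is very close to $K$. A different channel covers that range.

**Theorem 4 (sublinear width has unbounded loss).** *Let $K\to\infty$ with $r=o(K)$, and put $g=\lfloor\min\{\ln K,\sqrt{K/r}\}\rfloor$. Then*
$$\Gamma(K,r)\ge(1-o(1))\frac{g}{2\ln g}\longrightarrow\infty.$$

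*Proof.* Apply Lemma 1 with $\delta=K^{-2}$ to the following kinds. Kind $0$ reaches one uniformly random user and has mass $H_g$. For each $g$-set $B$, kind $B$ reaches exactly $B$. These latter kinds share a total mass of $1/g$ equally.

*Unrestricted codes.* Use Lemma 3(a) with $R_k=1/K$, and send rounds $0,\dots,g-2$ on kind $0$. For $i<g$, we have $|U_i|=i$ except with probability at most $g^2/K$. By symmetry, round $i$ has at most
$$n\,\mathbb E\frac1{|U_i|+1}\le\frac{n(1+g^3/K)}{i+1}$$
packets. So these rounds put a load of at most $(1+g^3/K)nH_g$ on kind $0$.

The labels in round $g-1$ have size at most $g$. Send each packet of that round on a uniformly random kind $B$ containing its label. This loads the kinds $B$ equally, with total load at most $(1+g^3/K)n/g$, and all users decode. Since $g^3/K\to0$, the sum capacity is at least $1-o(1)$.

*Codes of width $r$.* Given at most $r$ layers, let $V$ be the union of the sets $B$ whose kinds occur among them. Then $|V|\le rg$. Let $\sigma$ be a uniformly random permutation of $[K]$, and put
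$$\lambda_k=1\quad(k\in V),\qquad\lambda_k=\frac{K}{H_K\,\sigma(k)}\quad(k\notin V).$$
Each weight has mean one and is at most $K$. The kinds $B$ that occur have $F^{\mu_B}(\lambda)=1$, while
$$F^{\mu_0}(\lambda)=\max_{y>0}\frac{y\,|\{k:\lambda_k\ge y\}|}{K}\le\frac{rg}K+\frac1{H_K}\le\frac2g.$$
By (2) and Corollary 1, the sum rate is at most
$$\frac{1+2H_g}{g}+\frac{H_g+1}{K}=(1+o(1))\frac{2\ln g}{g}.\qquad∎$$

## IV. Numerical Evaluations

*Example 1: the constant $5/6$.* Let $K=Q=2$, and let $(N_1,N_2)$ be $(2,1)$ or $(1,2)$ with equal probability. Premix on layer 2 and Clear on layer 1 achieve $(R_1,R_2)=(1,1)$.

For width one, apply Corollary 1. On layer 1, the weights $(1,1)$ give $v_1=1$. On layer 2, choose between $(4/3,2/3)$ and $(2/3,4/3)$ with equal probability, which gives $v_2=2/3$. The sum rate is thus at most $5/3$, against a sum capacity of $2$.

*Example 2: two layers do not suffice.* Let $K=2$ and $Q=17$, with independent users. Let $N_1$ equal $1,9,17$ with probabilities $\frac14,\frac12,\frac14$, and let $N_2$ be uniform on $\{1,17\}$. The layers form three classes.

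| Class | Layers | $(a,b,c)$ | Mode |
|---|---|---|---|
| I | 1 | $(1,1,1)$ | Clear |
| II | 2–9 | $(\frac34,\frac12,\frac78)$ | Overhear 1 |
| III | 10–17 | $(\frac14,\frac12,\frac58)$ | Overhear 2 |

Classes II and III each create one pending packet per slot, and class I clears both. This achieves $(R_1,R_2)=(7,5)$. The sum rate $12$ is optimal, because $\sum_q\psi_q(0.6,0.6)=12$ for $\omega=(1,1)$.

A component of width two misses at least one class. Let $\lambda$ equal $2(\nu_1,1-\nu_2)$ or $2(1-\nu_1,\nu_2)$ with equal probability. Its mean is $(1,1)$, and $\mathbb EF_q(\lambda)\le\psi_q(\nu)$ by (5). Choose $\nu$ according to the missing class.

| Missing class | $\nu$ | $\psi$ on I | $\psi$ on II | $\psi$ on III |
|---|---|---|---|---|
| I | $(0.63,0.63)$ | – | $0.79625$ | $0.54625$ |
| II | $(0.54,0.63)$ | $1.17$ | – | $0.54625$ |
| III | $(0.63,0.54)$ | $1.17$ | $0.79625$ | – |

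Corollary 1 bounds the sum rate at width two by
$$1.17+8(0.79625+0.54625)=11.91<12.$$

## V. Conclusions

For two users, pooling all layers is never necessary: three layers at a time achieve capacity, and per-layer codes lose at most one sixth of it. For $K$ correlated users, exact capacity can require $2^K-K$ layers in one code, and any fixed fraction of capacity can require $\Omega(K)$ layers. For width $K^{o(1)}$, the worst-case loss is asymptotically $\ln K$.

For $K\ge3$ we have proved only lower bounds on the width needed for exact capacity, and we do not know whether some width independent of $Q$ always suffices. It also remains open whether polynomial width guarantees a constant fraction of capacity, and how much width is needed when many users fade independently.
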